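# On the sensitivity of matrix exponential discriminant analysis methods to the size of neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix exponential methods for dimensionality reduction are reported to be insensitive to the number $k$ of nearest neighbors. The stability theorem of Shi, Luo and Wu (Calcolo 57:18, 2020) was motivated by this claim, but it keeps the neighborhood graph fixed. We determine how far stability extends when $k$ varies. For $n$ samples and unit edge weights, we add up the distances between consecutive projection subspaces for $k\le N$, each multiplied by the spectral gap. For large $n$ and $1000\le N\le n/4$, the worst-case sum has exact order $\min\{N,\sqrt n\}$ for exponential locality preserving projections and for the within-class neighbors of exponential local discriminant embedding. For the between-class neighbors, the exact order is $\min\{N,\sqrt{n\log n}\}$. The upper bounds do not depend on the dimension or the conditioning of the data. The lower bounds are attained by nearly right-angle turns at gaps larger than one. Without the exponential, the number of such turns can be linear in $n$.

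**Keywords** Dimensionality reduction · Matrix exponential · Nearest neighbor graph · Stability analysis · Lower bound

**Mathematics Subject Classification** 65F15 · 65F35 · 62H30

## 1 Introduction

Graph embedding methods, such as Locality Preserving Projections (LPP) [7] and Local Discriminant Embedding (LDE) [2], compute a projection from two scatter matrices built on nearest neighbor graphs. Their exponential versions ELPP [12] and ELDE [3] replace the normalized scatter matrices by their exponentials, which removes the singularity caused by undersampling. Wang et al. [13] proposed a second benefit, namely a lower sensitivity to the number $k$ of neighbors. They supported it by a random walk interpretation and by experiments; see also [9].

Shi, Luo and Wu [10] pointed out that this explanation is heuristic. They proved a first-order bound for the rotation of the projection subspace under a perturbation of the data [10, Theorem 4.3]. It involves the reciprocals of a spectral gap and of the smallest singular value of the data matrix. They assume that the graph matrices do not change, since a change of graph is not a small perturbation. Thus their theorem does not cover a change of $k$.

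Related work treats perturbed data after PCA preprocessing [11] and inexact eigensolvers [14]. The influence of the graph on clustering has been studied asymptotically for random samples [8]. We know of no earlier worst-case bound, upper or lower, for the dependence of the exponential methods on $k$.

A single change of $k$ can turn the projection through almost a right angle, so we study the whole sequence of projections. Our first contribution is an upper bound on its length, each step being weighted by the spectral gap. With unit edge weights, the bound is $O(\sqrt n)$ for ELPP and for the within-class graph of ELDE, and $O(\sqrt{n\log n})$ for the between-class graph. It holds for every set of $n$ distinct samples and every reduced dimension. In the first two cases, arbitrary positive nonincreasing kernel weights cost at most a factor $\log^{3/2}n$.

Our second contribution is a set of examples showing that both unit-weight bounds are optimal. In particular, ELPP can turn through almost a right angle at every $k$ up to order $\sqrt n$, although all its gaps exceed one. For the within-class graph, the order $\sqrt n$ is also attained by data of condition number less than 3, with reduced dimension $n/2$. Finally, we give three-dimensional data on which LDE makes about $n/4$ such turns while ELDE hardly moves.

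The proofs use four known devices: a logarithmic potential inequality familiar from online learning [6], counting large eigenvalues by the Frobenius norm as in [4], hierarchies of nets [5], and density nets [1].

Section 2 defines the problem. Section 3 bounds the growth of the scatter matrices, and Sect. 4 derives the stability theorem. The examples are in Sect. 5, and Sect. 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\widehat A=A/\|A\|_F$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The coordinate vectors are $\mathbf e_i$, and $\kappa(X)$ is the 2-norm condition number. For matrices $V,V'$ with $r$ orthonormal columns, $\sin_F\angle(V,V')=\|(I-VV^T)V'\|_F$.

## 2 Preliminaries

### 2.1 Neighborhood graphs and the exponential framework

Let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ have distinct columns. We consider three rules for the *candidates* of a sample:

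- rule (a): all other samples;
- rule (w): the other samples of its class;
- rule (b): the samples of the other classes.

Order the candidates of $\mathbf x_i$ by distance, breaking ties in any fixed way, and let $\nu_l(i)$ be the index of the $l$-th. Call $N$ *admissible* if every sample has at least $N$ candidates. For $k\le N$, the simple graph $G_k$ has the edges $\{i,\nu_l(i)\}$ with $l\le k$. Its degree matrix is $D_k$ and its Laplacian is $L_k$, with a superscript for the rule when needed. Edges have weight one unless stated otherwise.

As in [10], the scatter matrices are $S_F=XFX^T$ and $S_H=XHX^T$. We study three families, in which $K_1$ and $K_2$ are fixed.

| Family | Method | $F$ | $H$ |
|---|---|---|---|
| I | ELPP | $D_k^{a}$ | $L_k^{a}$ |
| II | ELDE, within-class size varies | $L^b_{K_2}$ | $L_k^w$ |
| III | ELDE, between-class size varies | $L_k^b$ | $L^w_{K_1}$ |

Let $\lambda_1(k)\ge\dots\ge\lambda_d(k)$ be the eigenvalues of

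$$\exp(\widehat S_F(k))\mathbf v=\lambda\exp(\widehat S_H(k))\mathbf v. \tag{2.1}$$

Fix $1\le r<d$. Let $V_k$ be an orthonormal basis of the span of $r$ dominant eigenvectors, and let $\delta_k=\lambda_r(k)-\lambda_{r+1}(k)$. Our measure of sensitivity is

$$\Omega_N=\sum_{k=1}^{N-1}\delta_k\,\sin_F\angle(V_k,V_{k+1}). \tag{2.2}$$

The factor $\delta_k$ plays the same role as the gap in [10, Theorem 4.3]. When it vanishes, the subspace is not determined.

### 2.2 Increasing sequences of semidefinite matrices

Let $A,B\succeq0$, let $P$ be an orthogonal projector of rank at most $b$, and let $Q=I-P$. Then

$$\|A+B\|_F^2\ge\|A\|_F^2+\|B\|_F^2,\qquad \operatorname{tr}(PA)\le\sqrt b\,\|A\|_F, \tag{2.3}$$

$$\|A\|_F\le\|PAP\|_F+\|QAQ\|_F. \tag{2.4}$$

For (2.4), write $A=YY^T$ and use $Y^TY=Y^TPY+Y^TQY$.

For $0\preceq T_1\preceq\dots\preceq T_N$ with $T_1\ne0$, define the *growth*

$$\Gamma(T)=\sum_{l=2}^N\frac{\|T_l-T_{l-1}\|_F}{\|T_l\|_F}.$$

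Each term is at most one, and the triangle inequality gives

$$\|\widehat T_l-\widehat T_{l-1}\|_F\le 2\|T_l-T_{l-1}\|_F/\|T_l\|_F. \tag{2.5}$$

**Lemma 2.1** *Let $A_1,\dots,A_p\succeq0$, $\Sigma_g=A_1+\dots+A_g$, $a>0$ and $s_g\ge\max\{a,\|\Sigma_g\|_F\}$.*

*(i) With $\Lambda=2\log(1+\|\Sigma_p\|_F^2/a^2)$, we have*

$$\sum_g\frac{\|A_g\|_F^2}{s_g^2}\le\Lambda,\qquad \sum_g\frac{\|A_g\|_F}{s_g}\le\sqrt{p\Lambda}.$$

*(ii) Let $b\ge1$. If an orthogonal projector $P$ of rank at most $b$ satisfies $\operatorname{tr}(PA_g)\ge\frac12\operatorname{tr}A_g$ for all $g$, then*

$$\sum_g\frac{\|A_g\|_F}{s_g}\le3\sqrt b\,\log\Big(1+\frac{\operatorname{tr}\Sigma_p}{a}\Big).$$

*Proof* For $c_0>0$ and $c_g\ge0$, the inequality $1-1/t\le\log t$ gives

$$\sum_{g=1}^p\frac{c_g}{c_0+\dots+c_g}\le\log\frac{c_0+\dots+c_p}{c_0}.$$

For (i), take $c_0=a^2$ and $c_g=\|A_g\|_F^2$. By (2.3), $c_0+\dots+c_g\le a^2+\|\Sigma_g\|_F^2\le2s_g^2$. This proves the first bound, and the Cauchy–Schwarz inequality gives the second.

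For (ii), take $c_0=a$ and $c_g=\operatorname{tr}A_g\ge\|A_g\|_F$. By (2.3), $c_0+\dots+c_g\le(1+2\sqrt b)s_g$. □

## 3 Growth of the nearest neighbor scatter matrices

It is convenient to work with directed edges. Put

$$\mathbf z_{il}=\mathbf x_i-\mathbf x_{\nu_l(i)},\qquad \rho_l(i)=\|\mathbf z_{il}\|,\qquad \Delta_l=\sum_i\mathbf z_{il}\mathbf z_{il}^T,$$

and let $S_l=\Delta_1+\dots+\Delta_l$ and $s_l=\|S_l\|_F$. Each edge of $G_l$ occurs once or twice in $S_l$. Hence $XL_lX^T\succeq S_l/2$ and $X(L_l-L_{l-1})X^T\preceq\Delta_l$, so that

$$\Gamma(XLX^T)\le2\Gamma(S). \tag{3.1}$$

Rule (w) reduces to rule (a). Indeed, translating the classes far apart changes no $\mathbf z_{il}$ and makes the two rules agree for $l\le N$.

Under rule (a), $\rho_l(i)$ is the radius of the smallest closed ball about $\mathbf x_i$ containing at least $l+1$ samples. Therefore

$$|\rho_l(i)-\rho_l(i')|\le\|\mathbf x_i-\mathbf x_{i'}\|. \tag{3.2}$$

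The next lemma limits the number of scales in a finite set.

**Lemma 3.1** *Let $\rho>0$, let $h_j=2^j\rho$, and let $Z$ be a finite set whose points are more than $2\rho$ apart. There are subsets $Z_j\subseteq Z$, $j\ge0$, such that every point of $Z$ is within $4h_j-4\rho$ of $Z_j$, and the sets*

$$Y_j=\{\mathbf p\in Z_j:\ 0<\|\mathbf p-\mathbf q\|\le64h_j\text{ for some }\mathbf q\in Z_j\}$$

*satisfy $\sum_j|Y_j|\le12|Z|$.*

*Proof* Let $Z_0=Z$, and let $Z_j$ be a maximal subset of $Z_{j-1}$ whose points are more than $2h_j$ apart. Every point of $Z$ is within $2h_1+\dots+2h_j=4h_j-4\rho$ of $Z_j$.

Choose a partner $\mathbf q$ for each $\mathbf p\in Y_j\cap Z_{j+6}$. The points of $Z_{j+6}$ are more than $128h_j$ apart, so these partners are distinct and lie outside $Z_{j+6}$. Thus $|Y_j|\le2(|Z_j|-|Z_{j+6}|)$, and the sum telescopes. □

### 3.1 Unit weights

Fix $1\le k<N$ and consider the block

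$$J=\{l:\ k<l\le\min(2k,N)\}.$$

Let $\rho=\max_i\rho_k(i)$ and $h_j=2^j\rho$. An edge is *short* if its length is at most $16\rho$. It is *long, of level* $j\ge0$, if its length lies in $(16h_j,32h_j]$. Split $\Delta_l=\Delta_l^{\rm sh}+\Delta_l^{\rm lg}$ accordingly. We estimate the contribution of the block in three steps.

**(1) Short edges, under any rule.** We show that

$$\sum_{l\in J}\frac{\|\Delta_l^{\rm sh}\|_F}{s_l}\lesssim\sqrt{k\log(2n/k)}+\sqrt{n/k}\,\log n. \tag{3.3}$$

Write $S_l=X\vec L_lX^T$, where

$$\vec L_l=\sum_i\sum_{t\le l}(\mathbf e_i-\mathbf e_{\nu_t(i)})(\mathbf e_i-\mathbf e_{\nu_t(i)})^T.$$

Each pair of indices occurs at most twice, so $\vec L_l\preceq2nI$. Moreover, $\vec L_k\succeq kI-W$, where the symmetric adjacency matrix $W$ has entries in $\{0,1,2\}$ with sum $2nk$. Since $\|W\|_F^2\le4nk$, at most $16n/k$ eigenvalues of $W$ exceed $k/2$. Let $\mathcal U$ be the span of their eigenvectors.

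Let $P$ be the orthogonal projector onto $X\mathcal U$, and let $Q=I-P$. The range of $X^TQ$ is orthogonal to $\mathcal U$. Consequently, for all $l$,

$$QS_kQ\succeq\frac k2\,QXX^TQ\succeq\frac{k}{4n}\,QS_lQ,$$

and so $\|QS_lQ\|_F\le(4n/k)s_k$.

Lemma 2.1(i), applied to the matrices $Q\Delta_l^{\rm sh}Q$ with $a=s_k$, gives the first term of (3.3). The matrices $P\Delta_l^{\rm sh}P$ have total trace at most $256n^2\rho^2$. Lemma 2.1(ii), with $a=\rho^2\le s_k$ and $b=16n/k$, gives the second term. Now (3.3) follows from (2.4).

**(2) Long edges, under any rule.** Let $Z$ be a maximal set of samples that are more than $2\rho$ apart. The closed balls of radius $\rho$ about its points are disjoint, and each contains more than $k$ samples. Hence $|Z|\le n/k$.

Apply Lemma 3.1 and put $b_j=|Y_j|$, so that $\sum_jb_j\le12n/k$. Every sample is within $2\rho$ of $Z$, and hence within $4h_j$ of $Z_j$.

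Let $P_j$ be the orthogonal projector onto the span of $Y_j$. Consider an edge $\mathbf z$ with $15h_j\le\|\mathbf z\|\le32h_j$, and let $\mathbf p,\mathbf q\in Z_j$ be nearest to its endpoints. Then $\|\mathbf z-(\mathbf p-\mathbf q)\|\le8h_j$. It follows that $\mathbf p$ and $\mathbf q$ are distinct points of $Y_j$, and that

$$\|P_j\mathbf z\|^2\ge\|\mathbf z\|^2-64h_j^2\ge\tfrac12\|\mathbf z\|^2. \tag{3.4}$$

Apply Lemma 2.1(ii) to the level-$j$ parts of the $\Delta_l$, starting at the first $l\in J$ at which this level occurs. We may take $a=(16h_j)^2$, and the total trace is at most $4n^2a$. The level therefore contributes at most $3\sqrt{b_j}\log(1+4n^2)$. Since $\sqrt{b_j}\le b_j$,

$$\sum_{l\in J}\frac{\|\Delta_l^{\rm lg}\|_F}{s_l}\lesssim\frac nk\log n. \tag{3.5}$$

**(3) Long edges, under rule (a).** Under this rule a long edge never appears alone, and this allows us to remove the logarithm. Let $J_j$ be the set of $l\in J$ for which the highest level among $\mathbf z_{1l},\dots,\mathbf z_{nl}$ is $j$. Put

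$$\beta_j=\sum_{t\le j}4^{t-j}b_t,\qquad\text{so that}\qquad\sum_j\beta_j\le16n/k.$$

Fix a nonempty $J_j$, and write $p=|J_j|$ and $\beta=\beta_j\ge b_j\ge2$.

We first bound the increments from above. If $l\in J$ and $\mathbf z_{il}$ has level $t$, then at most $l\le2k$ samples lie within $16h_t$ of $\mathbf x_i$. These include all samples that share its nearest point in $Z_t$, and that point belongs to $Y_t$. Thus step $l$ has at most $2kb_t$ edges of level $t$. For $l\in J_j$ we obtain

$$\|\Delta_l^{\rm lg}\|_F\le\sum_{t\le j}2kb_t(32h_t)^2=2048\,k\beta h_j^2.$$

Next we bound $s_l$ from below. Let $l\in J_j$, and let $\mathbf z_{il}$ have level $j$. At least $k$ samples lie within $\rho\le h_j$ of $\mathbf x_i$. By (3.2) and the definition of $J_j$, their $l$-th edges have lengths in $[15h_j,32h_j]$. Hence (3.4) gives $\operatorname{tr}(P_j\Delta_l)\ge112kh_j^2$.

Put $a=112kh_j^2/\sqrt\beta$. If $l$ is the $g$-th element of $J_j$, these two estimates and (2.3) yield

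$$s_l\ge ga,\qquad\|\Delta_l^{\rm lg}\|_F\le19\beta^{3/2}a.$$

We can now either sum the harmonic series or use Lemma 2.1(i). This gives

$$\sum_{l\in J_j}\frac{\|\Delta_l^{\rm lg}\|_F}{s_l}\lesssim\min\Big\{\beta^{3/2}\log(2p),\ \sqrt{p\log(2\beta p)}\Big\}\lesssim\beta^{2/3}p^{1/3}.$$

To check the last inequality, note that for $p\ge\beta^3$ the first entry is at most $\beta^{2/3}p^{5/18}\log(2p)$. For $p<\beta^3$, the second is at most $p^{1/3}\beta^{1/2}\sqrt{\log(2\beta^4)}$.

Since $\sum_j|J_j|\le k$, Hölder's inequality gives

$$\sum_{l\in J}\frac{\|\Delta_l^{\rm lg}\|_F}{s_l}\lesssim(n/k)^{2/3}k^{1/3}=n^{2/3}k^{-1/3}. \tag{3.6}$$

Adding over the blocks leads to the following theorem.

**Theorem 3.1** *With unit weights and admissible $N$, we have $\Gamma(XLX^T)\lesssim\sqrt n$ under rules (a) and (w), and $\Gamma(XLX^T)\lesssim\sqrt{n\log n}$ under rule (b). Under rule (a), we also have $\Gamma(XDX^T)\lesssim\sqrt n$.*

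*Proof* By (3.1), the first two claims follow from the same bounds for $\Gamma(S)$. Take $k_0=\lceil\sqrt n\rceil$ under rule (a), and $k_0=\lceil\sqrt{n\log n}\rceil$ under rule (b). The terms with $l\le k_0$ contribute at most $k_0$. Cover the others by the blocks with $k=k_0,2k_0,4k_0,\dots$ and $k<N$.

Since $\sqrt{k\log(2n/k)}\lesssim(nk)^{1/4}$, the bounds (3.3) add up to $O(\sqrt n)$. Under rule (a), the bounds (3.6) add up to $O(n^{2/3}k_0^{-1/3})=O(\sqrt n)$. Under rule (b), the bounds (3.5) add up to $O(n\log n/k_0)=O(\sqrt{n\log n})$.

Finally, $D_l\preceq(n/k)D_k$ for all $l$. By Lemma 2.1(i), a block contributes $O(\sqrt{k\log(2n/k)})$ to $\Gamma(XDX^T)$, and these terms again add up to $O(\sqrt n)$. □

### 3.2 Kernel weights

Now give an edge of length $t$ the weight $w(t)$, where $w$ is positive and nonincreasing. This includes the heat kernel with any bandwidth.

**Theorem 3.2** *For every such $w$ and admissible $N$, we have $\Gamma(XLX^T)\lesssim\sqrt n\log^{3/2}n$ under rules (a) and (w), and $\Gamma(XDX^T)\lesssim\sqrt n$ under rule (a).*

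*Proof* It suffices to treat rule (a). The $k$ largest weights at each vertex already occur in $G_k$. So $D_l\preceq(n/k)D_k$, and the claim for the degree matrices follows as before.

Include the weights in $\Delta_l$; then (3.1) remains valid. Put $\varphi(t)=t^2w(t)$, and let $\mu_l$ be the largest value of $\varphi$ on the edge lengths of $G_l$. Then $\mu_l\le s_l\le n^2\mu_l$.

In a block $J$, put $l_0=k$, and let $l_u$ be the first $l\in J$ with $\mu_l>64^2\mu_{l_{u-1}}$, as long as one exists. We claim that at most $12n/k$ indices $u\ge1$ occur.

Scan the samples in order of increasing $\rho_k(i)$. Retain $\mathbf x_i$ if the closed ball of radius $\rho_k(i)$ about it misses all balls retained earlier. The retained set $Z$ has at most $n/k$ points, and each $\mathbf x_i$ is within $2\rho_k(i)$ of $Z$. Apply Lemma 3.1 with a new $\rho$, so small that all distances between samples exceed $16\rho$, and define levels using this $\rho$.

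At step $l_u$ there is an edge from some $\mathbf x_i$ to some $\mathbf x_{i'}$ whose length $t$ satisfies $\varphi(t)>64^2\mu_{l_{u-1}}$. This edge is not in $G_{l_{u-1}}$, so $t$ is at least $\rho_{l_{u-1}}(i)$ and $\rho_{l_{u-1}}(i')$. As $w$ is nonincreasing, $t$ exceeds 64 times each of these radii. If the edge has level $j$, then

$$\rho_{l_{u-1}}(i),\ \rho_{l_{u-1}}(i')\le h_j/2,\qquad\rho_{l_u}(i)>16h_j. \tag{3.7}$$

Both endpoints are therefore within $5h_j$ of $Z_j$, and so $\mathbf x_i$ is within $5h_j$ of a point $\mathbf p\in Y_j$. Assign the pair $(j,\mathbf p)$ to $u$.

By (3.2), every sample within $5h_j$ of $\mathbf p$ has $\rho_l>6h_j$ for all $l\ge l_u$. In view of (3.7), no later index receives the same pair. The claim follows from Lemma 3.1.

Thus $J$ splits into $O(n/k)$ intervals, on each of which $\mu_{l_u}\le s_l\le64^2n^2\mu_{l_u}$ for some $u\ge0$. By Lemma 2.1(i), an interval of length $p$ contributes $O(\sqrt{p\log n})$. By the Cauchy–Schwarz inequality, the block contributes $O(\sqrt{n\log n})$. There are $O(\log n)$ blocks with $k=1,2,4,\dots$ □

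## 4 Stability analysis with respect to the size of neighbors

We use the following form of the Davis–Kahan theorem [15, Theorem 2]. Let $M,M'$ be symmetric, and let $U,U'$ consist of orthonormal eigenvectors for their $r$ largest eigenvalues. Then

$$\big(\lambda_r(M)-\lambda_{r+1}(M)\big)\sin_F\angle(U,U')\le2\|M-M'\|_F. \tag{4.1}$$

**Lemma 4.1** *Let $A,B,A',B'\succeq0$ have spectral norm at most one. Let $V,V'$ be orthonormal bases of dominant $r$-dimensional eigenspaces of the pencils $(\exp A,\exp B)$ and $(\exp A',\exp B')$. If $\delta$ is the gap $\lambda_r-\lambda_{r+1}$ of the first pencil, then*

$$\delta\sin_F\angle(V,V')\le12\eta,\qquad\eta=\|A-A'\|_F+\|B-B'\|_F.$$

*Proof* Put $C=\exp(-B/2)$ and $M=C\exp(A)C$, and define $C',M'$ likewise. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as one sees by comparing entries in the two eigenbases. Therefore

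$$\|C-C'\|_F\le\tfrac12\|B-B'\|_F,\qquad\|\exp A-\exp A'\|_F\le e\|A-A'\|_F,$$

and so $\|M-M'\|_F\le e\eta$.

With $U,U'$ as in (4.1), the columns of $V$ span the range of $CU$. Also, $V'=C'U'R$ with $\|R\|=\|C'^{-1}V'\|\le\sqrt e$. Since $(I-VV^T)CU=0$,

$$(I-VV^T)V'=(I-VV^T)\big[(C'-C)U'+C(I-UU^T)U'\big]R.$$

Using (4.1) and $\delta\le e$, we get $\delta\sin_F\angle(V,V')\le\sqrt e\,(e\eta/2+2e\eta)\le12\eta$. □

Lemma 4.1 and (2.5) give $\Omega_N\le24\big(\Gamma(S_F)+\Gamma(S_H)\big)$. Together with Theorems 3.1 and 3.2 and the trivial bound $\Gamma\le N$, this proves our stability theorem.

**Theorem 4.1** *Let $X\in\mathbb R^{d\times n}$ have distinct columns, let $1\le r<d$, and let $N$ be admissible. With unit weights,*

$$\Omega_N\lesssim\begin{cases}\min\{N,\sqrt n\}&\text{for families I and II},\\ \min\{N,\sqrt{n\log n}\}&\text{for family III}.\end{cases} \tag{4.2}$$

*With any positive nonincreasing kernel, $\Omega_N\lesssim\min\{N,\sqrt n\log^{3/2}n\}$ for families I and II.*

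**Remark 4.1** Consider family I or II with unit weights, and suppose that all gaps are at least $\delta>0$. The average of $\sin_F\angle(V_k,V_{k+1})$ over $k<N$ is then $O(\sqrt n/(\delta N))$. This is a rigorous form of the claim of [13] for $N\gg\sqrt n/\delta$.

The theorem also applies to the fast algorithm of [10], because replacing $X$ by its triangular QR factor preserves all distances. In family II, any fixed nonzero $S_F\succeq0$ is allowed, which covers the within-class parameter of exponential marginal Fisher analysis.

**Remark 4.2** Suppose that $X$ has full column rank and the weights are one. All scatter matrices then have Frobenius norm between $\sigma_{\min}^2(X)$ and $n^2\sigma_{\max}^2(X)$. The first bound of Lemma 2.1(i), together with (2.5) and Lemma 4.1, gives

$$\sum_k\delta_k^2\sin_F^2\angle(V_k,V_{k+1})\lesssim\log\big(n\kappa(X)\big). \tag{4.3}$$

Many large turns at large gaps therefore require ill-conditioned data, as in Sect. 5.1.

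## 5 Examples and lower bounds

All weights in this section are one. Put $\mathbf u_k=\mathbf e_1$ for odd $k$ and $\mathbf u_k=\mathbf e_2$ for even $k$. For $r=1$, call $k$ a *turn* if

$$\delta_k>1\qquad\text{and}\qquad\sin_F\angle(V_k,V_{k+1})>0.99.$$

### 5.1 Sharpness of the stability theorem

**Theorem 5.1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $d\ge n\ge n_0$, $1000\le N\le n/4$ and $r=1$, and let the fixed parameter $K_1$ or $K_2$ be one. For each family there is a labeled data matrix of full column rank for which $N$ is admissible and the number of turns $k<N$ is at least*

$$c\min\{N,\sqrt n\}\quad\text{for families I and II},\qquad c\min\{N,\sqrt{n\log n}\}\quad\text{for family III}.$$

*In particular, both bounds in (4.2) have the optimal order.*

*Proof* Both constructions contain a parameter $M$. Limits and $O(\cdot)$ terms involving $M$ refer to $M\to\infty$ with $n$ fixed.

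The conclusions will hold for every way of breaking ties. A sufficiently small displacement of the samples changes their neighbor orderings only by breaking ties. Once $M$ is fixed, we can therefore obtain full column rank without losing any of the turns.

**(1) Families I and II.** Let $m=\min\{N,\lfloor\sqrt n/2\rfloor\}$. A cluster at $\mathbf y$ means a set of distinct samples within distance one of $\mathbf y$. Take the following clusters.

- For $1\le t\le m$, a cluster $C_t$ of $t$ samples at $M^t\mathbf u_t$.
- Clusters $E_1,E_2$ of $m+1$ samples each, at $M^{m+1}\mathbf e_1$ and $M^{m+1}\mathbf e_2$. They are translates of one set with distinct pairwise distances.
- Clusters $O_1,O_2$ at the origin, sharing the remaining samples as evenly as possible.

For large $n$, each $O_i$ has more than $n/4$ samples. The two classes are $O_1\cup C_1\cup\dots\cup C_m$ and $O_2\cup E_1\cup E_2$, so $N$ is admissible.

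Let $k\le m$, and use rule (a) or (w). The samples of $O_i$, of $E_i$ and of $C_t$ with $t>k$ have their first $k$ neighbors within distance two. The samples of $C_t$ with $t<k$ have them within distance $O(M^{k-1})$. Each sample of $C_k$ has $k-1$ neighbors in $C_k$, and its $k$-th edge is $M^k\mathbf u_k+O(M^{k-1})$. Hence

$$\widehat S_H(k)\to\mathbf u_k\mathbf u_k^T.$$

In family I, the leading part of $S_F(k)$ comes from $E_1$ and $E_2$, which have equal degree sums. In family II, each $E_i$ supplies $m+1$ between-class edges of the form $M^{m+1}\mathbf e_i+O(M^m)$, and all other such edges are $O(M^m)$. In both cases,

$$\widehat S_F(k)\to(\mathbf e_1\mathbf e_1^T+\mathbf e_2\mathbf e_2^T)/\sqrt2.$$

The limiting pencil is diagonal. Its dominant eigenvector is $\mathbf u_{k+1}$, and its gap is $e^{1/\sqrt2}-1>1$. For large $M$, every $k<m$ is a turn.

**(2) Family III.** Here (3.2) fails, and we use this to obtain a logarithmic number of turns from each cluster. Let $m=\min\{N,\lfloor c'\sqrt{n\log n}\rfloor\}$, where $c'$ is a small absolute constant. For large $n$ we have $m\ge1000$. Put

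$$q=\lfloor\log_{10}m\rfloor-1\ge2,\qquad p=\Big\lfloor\frac{\lfloor m/2\rfloor}{q}\Big\rfloor,\qquad c_t=\lceil m/2\rceil+tq\le m\quad(1\le t\le p).$$

For each $t$, let $\mathbf y_t=tM^{p+1}\mathbf e_1$. Form a set $C_t$ of $c_t$ samples as follows.

For $1\le g\le q$, *group* $g$ consists of $10^g$ classes of size $q+4-g$, placed at $\mathbf y_t+\mathbf u_g$. The group sizes $n_g=10^g(q+4-g)$ satisfy $n_{g+1}\ge8n_g$, so

$$\sum_gn_g\le\tfrac{32}{7}\,10^q<m/2.$$

At least two samples of $C_t$ remain. Divide them into classes of size two or three, placed at $\mathbf y_t$.

At each of the points $\mathbf y_t+M^t\mathbf e_1$ and $\mathbf y_t+M^t\mathbf e_2$, place a *target* consisting of two classes of $m$ samples each. All the classes introduced are different.

So far we have used at most $5mp\le5m^2/(2q)$ samples, which is at most $n$ if $c'$ is small and $n$ is large. Share the surplus evenly between the two classes of one target. No class then has more than $n/2+1$ samples, so $N$ is admissible.

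Finally, add distinct multiples of $\mathbf e_3$, with coefficients in $[0,1]$, to the samples. All within-class differences are parallel to $\mathbf e_3$, and thus $\widehat S_H=\mathbf e_3\mathbf e_3^T$.

A target sample has at least $m$ candidates within distance one. A sample of $C_t$ in a class of size $s$ has $c_t-s$ candidates in $C_t$. If it belongs to group $h$, its next $m$ edges go to the target at $\mathbf y_t+M^t\mathbf u_h$.

Now take $k=c_t-q-3+g$ with $1\le g\le q$. Each sample in group $h\le g$ of $C_t$ has exactly $g-h+1$ edges to a target. The other samples of $C_t$ have none, and neither do those of $C_{t'}$ for $t'>t$. The edges from $C_{t'}$ with $t'<t$ are $O(M^{t-1})$. Therefore

$$M^{-2t}S_F(k)\to\sum_{h\le g}(g-h+1)\,n_h\,\mathbf u_h\mathbf u_h^T.$$

The coefficients with $h<g$ add up to at most $n_g\sum_{j\ge1}(j+1)8^{-j}=\frac{15}{49}n_g$. Hence

$$\widehat S_F(k)\to\alpha\,\mathbf u_g\mathbf u_g^T+\beta\,\mathbf u_{g+1}\mathbf u_{g+1}^T,\qquad\alpha>0.95,\quad0\le\beta<0.3.$$

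The dominant eigenvector of the limiting pencil is $\mathbf u_g$, and the gap exceeds $e^{0.95}-e^{0.3}>1$. For large $M$, each $t$ supplies $q-1$ turns. These ranges of $k$ are disjoint, so there are at least $p(q-1)\ge m/5$ turns in all. □

### 5.2 Well-conditioned data

In [10, Remark 4.1], $\kappa(X)$ is proposed as a condition number for the projection. We show that bounding it does not improve the order $\sqrt n$ in Theorem 4.1.

**Proposition 5.1** *For all large even $n$, there are data with $\kappa(X)<3$ for which family II, with $K_2=1$ and $r=n/2$, satisfies $\Omega_{\lfloor n/4\rfloor}\gtrsim\sqrt n$.*

*Proof* Let $n=2p$. In $\mathbb R^p\otimes\mathbb R^2$, take the classes $\{\mathbf e_i\otimes(1,0)^T\}$ and $\{\mathbf e_i\otimes(1,1)^T\}$, and break ties by the smallest index $i$. Then $\kappa(X)=(3+\sqrt5)/2$ and

$$S_F=I\otimes A,\qquad S_H(k)=\Lambda_k\otimes B,\qquad A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad B=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$

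Here $\Lambda_k$ is the Laplacian of the graph on $p$ vertices whose edges are all pairs meeting $\{1,\dots,k\}$. Its eigenvalues lie in $[0,p]$, and $k$ of them equal $p$. Hence $p\sqrt k\le\|\Lambda_k\|_F\le p\sqrt p$.

In an orthonormal eigenbasis of $\Lambda_k$, the pencil (2.1) splits into $2\times2$ blocks. The block for the eigenvalue $\mu$ is

$$\big(\exp(A/\sqrt p),\ \exp(\tau B/\sqrt p)\big),\qquad\tau=\frac{\mu\sqrt p}{\sqrt7\,\|\Lambda_k\|_F}.$$

For $p/4\le k\le p/2$ we have $0\le\tau\le2/\sqrt7$. Uniformly in this range, the eigenvalues of the block are $1+\theta_\pm/\sqrt p+O(1/p)$, where $\theta_\pm$ are the eigenvalues of $A-\tau B$. Its diagonal entries show that $\theta_+\ge1-\tau>0.24$ and $\theta_-\le0$.

For large $p$, therefore, $V_k$ contains one direction from each block, and $\delta_k\ge0.2/\sqrt p$. The oriented angle of this direction from $(0,1)^T$ is $\psi(\tau)+o(1)$, where

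$$\psi(\tau)=\tfrac12\arctan\frac{2\tau}{1+\tau}$$

is strictly increasing.

Let $p/4\le k\le p/2-1$, and let $\mathbf y=(0,\dots,0,\,p-k-1,\,-1,\dots,-1)^T$ have $k$ leading zeros. Then $\Lambda_k\mathbf y=k\mathbf y$ and $\Lambda_{k+1}\mathbf y=p\mathbf y$. On the block of $\mathbf y$, the parameter $\tau$ changes from at most $1/\sqrt{14}$ to at least $1/\sqrt7$. So $\sin_F\angle(V_k,V_{k+1})$ is bounded below by a positive absolute constant. Summing over these $k$ proves the claim. □

### 5.3 Comparison with the original method

The original LDE uses the pencil $(\widehat S_F,\widehat S_H)$. We define its turns in the same way.

**Proposition 5.2** *Let $n=4m+2$ with $m\ge3$, and take the graphs of family II with $K_2=1$ and $r=1$. There are data in $\mathbb R^3$ with nonsingular $S_H(k)$ for which every $k\le m-2$ is a turn of LDE. On the same data, ELDE has $\delta_k>1$ for all $k<m$, and its $\Omega_{m-1}$ can be made arbitrarily small.*

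*Proof* Let $0<\varepsilon<1$. The first class consists of $\mathbf a_0=(0,\varepsilon,0)^T$ and $\mathbf a_i=(i,0,0)^T$ for $0<|i|\le m$. The second consists of $(M,0,10i)^T$ for $|i|\le m$. As $M\to\infty$, we have $\widehat S_F\to\mathbf e_1\mathbf e_1^T$.

Let $k<m$. The sample $\mathbf a_0$ has position $\min\{2|i|,m\}$ in the neighbor list of $\mathbf a_i$. Hence the only edges at $\mathbf a_0$ are those to its own first $k$ neighbors.

It follows that the $(2,2)$ entry of the positive definite matrix $S_H(k)$ is $k\varepsilon^2$. Its $(1,2)$ entry is zero for even $k$ and $\pm\varepsilon(k+1)/2$ for odd $k$. The third coordinate is decoupled.

The limiting LDE pencil has one nonzero eigenvalue, $\mathbf e_1^T\widehat S_H^{-1}\mathbf e_1>1$, with eigenvector $S_H^{-1}\mathbf e_1$. This vector is parallel to $\mathbf e_1$ for even $k$, and to $(k\varepsilon,\mp(k+1)/2,0)^T$ for odd $k$. Taking $\varepsilon$ small and then $M$ large makes every $k\le m-2$ a turn.

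The sum of the squared third coordinates over the directed edges is 100 times that of the first coordinates. Each edge is counted once or twice, so $(S_H)_{33}\ge50(S_H)_{11}$. As $\varepsilon\to0$, we get $\widehat S_H(k)\to\operatorname{diag}(\alpha_k,0,\gamma_k)$ with $\alpha_k\le1/50$. For every $k<m$, the limiting ELDE pencil has the dominant eigenvector $\mathbf e_1$ and the gap $e^{1-\alpha_k}-1>1$. □

By Theorem 4.1, family II has $O(\sqrt n)$ turns on every data set. The exponential therefore reduces the worst-case number of turns from order $n$ to order $\sqrt n$.

## 6 Conclusion

The stability theory of [10] extends to a varying size of neighbors in a cumulative sense. With unit weights, the worst-case gap-weighted length of the sequence of projections has order $\sqrt n$ for ELPP and for the within-class neighbors of ELDE. It has order $\sqrt{n\log n}$ for the between-class neighbors. Below these thresholds, a fixed fraction of all neighborhood sizes can produce nearly right-angle turns, even at large gaps.

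These results concern projection subspaces, and they do not by themselves compare recognition rates. For general kernels, we have not determined whether the factor $\log^{3/2}n$ can be reduced.
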